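# A Short Convergence Proof for Relaxed Projection Algorithms for Boundedly Lipschitzian and Strongly Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a boundedly Lipschitzian and strongly monotone operator on a real Hilbert space, and let $C$ be a nonempty level set of a subdifferentiable convex function whose subgradients are bounded on bounded sets. Yang and He (2015) approximate the solution of $\mathrm{VI}(C,F)$ by projecting onto half-spaces and onto a fixed ball. We give a short, self-contained proof that their iterates converge strongly whenever the stepsizes tend to zero and are not summable and the ball contains the solution. The last condition is necessary. The proof consists of a penalty inequality and the completion of a square, and it uses neither subsequences nor weak convergence. It also covers their self-adaptive stepsizes and finite intersections of such level sets.

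## 1. Introduction

Given a real Hilbert space $H$, a nonempty closed convex set $C\subset H$, and an operator $F:H\to H$, the variational inequality $\mathrm{VI}(C,F)$ asks for $x^*\in C$ such that

$$\langle Fx^*,x-x^*\rangle\ge 0,\qquad \forall x\in C. \tag{1}$$

The problem goes back to Stampacchia [1]. Throughout this paper $F$ is *boundedly Lipschitzian*, that is, Lipschitzian on every bounded set, and *$\eta$-strongly monotone* for some $\eta>0$:

$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad \forall x,y\in H. \tag{2}$$

Under these hypotheses He and Xu located the solution.

**Theorem 1** (see [2]). *Problem (1) has exactly one solution $x^*$, and $\|x^*-u\|\le\|Fu\|/\eta$ for every $u\in C$.*

When $C=\{x:c(x)\le0\}$ with $c$ convex, Fukushima [3] replaced the projection onto $C$ by projections onto half-spaces $C_n$ obtained by linearizing $c$. Assuming that $c$ is subdifferentiable and that $\partial c$ is bounded on bounded sets, Yang and He [4] added a projection onto a ball $S$ containing $x^*$. They proved strong convergence of

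$$x_{n+1}=P_SP_{C_n}(x_n-\gamma_nFx_n)$$

for two choices of vanishing, nonsummable stepsizes [4, Theorems 10 and 13]. They also stated a version with two constraints [4, Theorem 16].

Their proof uses a contraction estimate for $I-\gamma_nF$ and two separate recursions for $\|x_n-x^*\|^2$. The recursions are joined by a lemma of He and Yang [5], in the line of Maingé's technique [6]. The hypothesis of that lemma concerns all subsequences and is checked through weak cluster points.

Related analyses use comparable machinery or further assumptions. Gibali, Reich, and Zalas [7] treat globally Lipschitzian $F$ under a regularity condition, by reduction to a convergence theorem for the hybrid steepest descent method. Barros et al. [8] treat Halpern iterations in $\mathbb R^n$, again through a lemma on subsequences. Díaz Millán [9] proves strong convergence of a different half-space method, which requires a Slater point.

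The proof given here starts from an inequality that does not involve the iterates. Write $c^+=\max\{c,0\}$. For every $\varepsilon>0$ there is an $L$ such that

$$\langle Fx^*,x-x^*\rangle\ge-\varepsilon-Lc^+(x),\qquad\forall x\in S. \tag{3}$$

Projecting onto $C_n$ gains a square that absorbs the penalty $Lc^+(x_n)$. What remains is one linear recursion, which can simply be iterated. The contraction estimate, the second recursion, the lemma joining the two, and the weak cluster points all disappear. No Slater condition or error bound is needed, and the upper bound on the stepsize parameter in [4, Theorem 10] can be dropped.

The ingredients have precedents. Absorbing a feasibility error into a square is standard for incremental constraint projection methods [10–12], where linear regularity or a similar error bound is assumed. Inequality (3) is a form of the classical penalty principle. Similar $\varepsilon$-statements replace weak compactness in the work of Kohlenbach [13] and of Ferreira, Leuştean, and Pinto [14, Section 2]. Arguments with a single recursion, finished by passing to weak cluster points, are also familiar for Halpern-type schemes. Our last step is the usual argument behind Xu's lemma [15]. The contribution here is the observation that (3), which costs a few lines, can stand in for the error bound and so gives the results of [4] directly.

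Section 2 proves (3) and, for completeness, Theorem 1. Section 3 treats the three algorithms in turn. It also corrects a slip in the choice of the ball in [4] (Remark 5).

## 2. Preliminaries

We write $S(u,r)$ for the closed ball with center $u$ and radius $r>0$, and $P_D$ for the projection onto a nonempty closed convex set $D$. This projection is nonexpansive and satisfies

$$\langle z-P_Dz,w-P_Dz\rangle\le0,\qquad z\in H,\ w\in D. \tag{4}$$

Expanding $\|z-w\|^2$ turns (4) into

$$\|P_Dz-w\|^2\le\|z-w\|^2-\|z-P_Dz\|^2,\qquad z\in H,\ w\in D. \tag{5}$$

The subdifferential $\partial c(x)$ of a convex function $c:H\to\mathbb R$ consists of the vectors $\xi$ such that

$$c(y)\ge c(x)+\langle\xi,y-x\rangle,\qquad\forall y\in H. \tag{6}$$

If $c$ has a subgradient of norm at most $M$ at every point of a set, then (6) shows that $c$ is $M$-Lipschitzian on that set.

The following standard argument is included only to keep the paper self-contained.

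*Proof of Theorem 1.* Fix $u\in C$ and $\rho>\|Fu\|/\eta$. Let $\kappa\ge\eta$ be a Lipschitz constant of $F$ on $D=C\cap S(u,\rho)$. By (2), the map $P_D(I-\eta\kappa^{-2}F)$ is a contraction of $D$ with coefficient $(1-\eta^2/\kappa^2)^{1/2}$. By Banach's principle it has a fixed point $x^*$, which solves $\mathrm{VI}(D,F)$ by (4). Hence

$$\eta\|u-x^*\|^2\le\langle Fu-Fx^*,u-x^*\rangle\le\|Fu\|\,\|u-x^*\|,$$

so $\|x^*-u\|\le\|Fu\|/\eta<\rho$. For $x\in C$, the point $x^*+t(x-x^*)$ therefore lies in $D$ for small $t>0$, which gives (1). If $x'$ also solves (1), then $\langle Fx^*-Fx',x^*-x'\rangle\le0$, so $x'=x^*$ by (2). ∎

The convergence proofs need only one lemma.

**Lemma 2.** *Let $c:H\to\mathbb R$ be continuous and convex, let $x^*$ solve (1) for $C=\{x:c(x)\le0\}$, and let $S$ be a closed ball. For every $\varepsilon>0$ there is an $L>0$ such that (3) holds.*

*Proof.* It suffices to show that one of the decreasing closed convex sets

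$$D_j=\{x\in S:\langle Fx^*,x-x^*\rangle+jc^+(x)\le-\varepsilon\},\qquad j=1,2,\dots,$$

is empty. Suppose that none is, and put $p_j=P_{D_j}0$. By (5),

$$\|p_j-p_k\|^2\le\|p_k\|^2-\|p_j\|^2,\qquad k\ge j.$$

Thus the bounded sequence $(\|p_j\|^2)$ is nondecreasing, and $(p_j)$ is Cauchy. Its limit $p$ lies in every $D_j$, which forces $c^+(p)=0$. Then $p\in C$ and $\langle Fx^*,p-x^*\rangle\le-\varepsilon$, contrary to (1). ∎

## 3. Iterative Algorithms

As in [4], let

$$C=\{x\in H:c(x)\le0\}\ne\emptyset,$$

where $c:H\to\mathbb R$ is convex and subdifferentiable and $\partial c$ is bounded on bounded sets. In particular, $c$ is continuous. Let $x^*$ be the solution of (1), and fix a closed ball $S$ of radius $r$ such that

$$x^*\in S. \tag{7}$$

By Theorem 1, one may take $S=S(x_0,r)$ with $x_0\in C$ and $r>\|Fx_0\|/\eta$. Let $\kappa_r$ be a Lipschitz constant of $F$ on $S$.

**Algorithm 3** (relaxed projection). Start from $x_0\in S$. Given $x_n$, choose $\xi_n\in\partial c(x_n)$ and $\gamma_n>0$, and set

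$$C_n=\{x\in H:c(x_n)\le\langle\xi_n,x_n-x\rangle\},\qquad x_{n+1}=P_SP_{C_n}(x_n-\gamma_nFx_n). \tag{8}$$

By (6), the closed convex set $C_n$ contains $C$, so the iteration is well defined.

**Theorem 4.** *Assume (7), $\gamma_n\to0$, and $\sum_n\gamma_n=\infty$. Then the iterates of Algorithm 3 converge strongly to $x^*$.*

*Proof.* The iterates lie in $S$, so some $M$ bounds all $\|Fx_n\|$ and $\|\xi_n\|$. Put

$$y_n=P_{C_n}(x_n-\gamma_nFx_n),\qquad d_n=\|x_n-y_n\|,\qquad s_n=\|x_n-x^*\|^2.$$

Since $y_n\in C_n$, we have $c^+(x_n)\le Md_n$. Fix $\varepsilon>0$, take $L$ from Lemma 2, and let $K=(L+1)M$. By (2) and (3),

$$\langle Fx_n,y_n-x^*\rangle\ge\eta s_n+\langle Fx^*,x_n-x^*\rangle-Md_n\ge\eta s_n-\varepsilon-Kd_n.$$

Since $x^*\in S\cap C_n$, applying (5) to $P_S$ and then to $P_{C_n}$ gives

$$\begin{aligned}
s_{n+1}&\le\|x_n-x^*-\gamma_nFx_n\|^2-\|x_n-y_n-\gamma_nFx_n\|^2\\
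&=s_n-d_n^2-2\gamma_n\langle Fx_n,y_n-x^*\rangle\\
&\le(1-2\eta\gamma_n)s_n+2\varepsilon\gamma_n+2K\gamma_nd_n-d_n^2.
\end{aligned}$$

Completing the square in $d_n$, we obtain

$$s_{n+1}\le(1-2\eta\gamma_n)s_n+2\varepsilon\gamma_n+K^2\gamma_n^2. \tag{9}$$

Choose $N$ such that $2\eta\gamma_n\le1$ and $K^2\gamma_n\le2\varepsilon$ for $n\ge N$. For these $n$, inequality (9) and induction yield

$$s_{n+1}-\frac{2\varepsilon}{\eta}\le(1-2\eta\gamma_n)\Big(s_n-\frac{2\varepsilon}{\eta}\Big)\le s_N\prod_{k=N}^{n}(1-2\eta\gamma_k).$$

The product tends to $0$ because $\sum_k\gamma_k=\infty$. Hence $\limsup_n s_n\le2\varepsilon/\eta$. As $\varepsilon$ was arbitrary, $s_n\to0$. ∎

**Remark 5.** Theorem 10 of [4] is the case $S=S(x_0,r)$ and $\gamma_n=\lambda_n\mu_r$, where $\lambda_n\in(0,1)$, $\lambda_n\to0$, $\sum_n\lambda_n=\infty$, and $0<\mu_r<2\eta/\kappa_r^2$. Theorem 4 allows every $\mu_r>0$.

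Condition (7) is necessary, because the iterates stay in the closed set $S$. It is also asserted and used in [4], where it is deduced from $r>\|Fx_0\|/\eta$ for an arbitrary $x_0\in H$. That deduction is valid for $x_0\in C$ but can fail otherwise. For example, if $H=\mathbb R$, $F=I$, $c(x)=2-x$, $x_0=0$, and $r=1$, then $x^*=2\notin S$. So [4, Theorem 10] must be read with (7) as a hypothesis, and Theorem 4 covers every case in which its conclusion is true. For an infeasible $x_0$, any radius $r>\|x_0-u\|+\|Fu\|/\eta$ with $u\in C$ ensures (7).

The same proof applies to exact projections, and in particular to operator equations [4, Corollary 11].

**Corollary 6.** *Let $C$ be any nonempty closed convex set. Assume (7), $x_0\in S$, $0<\gamma_n\to0$, and $\sum_n\gamma_n=\infty$. Then the iterates $x_{n+1}=P_SP_C(x_n-\gamma_nFx_n)$ converge strongly to $x^*$. If $C=H$, the limit is the unique zero of $F$.*

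*Proof.* Take $c=\operatorname{dist}(\cdot,C)$. The proof of Theorem 4 uses only two facts about the closed convex set $C_n$: that $x^*\in C_n$ and that $c^+(x_n)\le Md_n$. Both hold for $C_n=C$ and $M\ge1$. If $C=H$, then (1) means $Fx^*=0$. ∎

Next comes the self-adaptive rule of [4, Algorithm 12].

**Algorithm 7** (self-adaptive stepsizes). Choose $x_0\in C$, $r>\|Fx_0\|/\eta$, $S=S(x_0,r)$, and $x_1\in S\setminus\{x_0\}$. For $n\ge1$, apply (8) with $\gamma_n=\lambda_n\mu_n$, where $\lambda_n\in(0,1)$ and

$$\mu_n=\begin{cases}\dfrac{\eta\|x_n-x_{n-1}\|^2}{\|Fx_n-Fx_{n-1}\|^2},&x_n\ne x_{n-1},\\[2ex]\mu_{n-1},&x_n=x_{n-1}.\end{cases}$$

**Theorem 8** ([4, Theorem 13]). *If $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$, then the iterates of Algorithm 7 converge strongly to $x^*$.*

*Proof.* Theorem 1 gives (7). All iterates lie in $S$, where $\eta\|x-y\|\le\|Fx-Fy\|\le\kappa_r\|x-y\|$. Hence $\mu_n$ is well defined and

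$$\eta/\kappa_r^2\le\mu_n\le1/\eta. \tag{10}$$

Thus $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$, and Theorem 4 applies with starting point $x_1$. ∎

The bounds (10) require only that the iterates lie in $S$ and that $x_1\ne x_0$. These stepsizes may therefore be used in Corollary 6 as well, which gives [4, Corollary 14].

Finally, let

$$C=\bigcap_{i=1}^m\{x\in H:c_i(x)\le0\}\neq\emptyset,$$

where each $c_i:H\to\mathbb R$ is convex and subdifferentiable and $\partial c_i$ is bounded on bounded sets. Then $C$ is the level set of the continuous convex function $c=\max_ic_i$, so Lemma 2 applies.

**Algorithm 9** (several constraints). Start from $x_0\in S$. Given $x_n$, put $z_n^0=x_n$. For $i=1,\dots,m$, choose $\xi_n^i\in\partial c_i(z_n^{i-1})$ and set

$$C_n^i=\{x\in H:c_i(z_n^{i-1})\le\langle\xi_n^i,z_n^{i-1}-x\rangle\},\qquad z_n^i=P_{C_n^i}z_n^{i-1}.$$

Then choose $\gamma_n>0$ and set

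$$x_{n+1}=P_SP_{C_n^m}\cdots P_{C_n^1}(x_n-\gamma_nFx_n).$$

For $m=2$, with the initialization and stepsizes of Algorithm 7, this is [4, Algorithm 15]. In view of (10), the next result contains [4, Theorem 16].

**Theorem 10.** *Assume (7), $\gamma_n\to0$, and $\sum_n\gamma_n=\infty$. Then the iterates of Algorithm 9 converge strongly to $x^*$.*

*Proof.* By (6), each $C_n^i$ contains $x^*$, so $\|z_n^i-x^*\|\le\|x_n-x^*\|\le2r$. Let $M$ bound $F$ and all the $\partial c_i$ on $S(x^*,2r)$. Put $s_n=\|x_n-x^*\|^2$ and

$$y_n^0=x_n-\gamma_nFx_n,\qquad y_n^i=P_{C_n^i}y_n^{i-1},\qquad d_n=\sum_{i=1}^m\|y_n^i-y_n^{i-1}\|.$$

Nonexpansiveness gives $\|y_n^i-z_n^i\|\le M\gamma_n$ for $0\le i\le m$. Since $c_i$ is $M$-Lipschitzian on $S(x^*,2r)$ and $y_n^i\in C_n^i$,

$$\begin{aligned}
c_i(x_n)&\le M\|z_n^0-z_n^{i-1}\|+M\|z_n^{i-1}-y_n^i\|\\
&\le M\big(\|y_n^0-y_n^{i-1}\|+\|y_n^{i-1}-y_n^i\|+3M\gamma_n\big).
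\end{aligned}$$

Hence $c^+(x_n)\le M(d_n+3M\gamma_n)$.

Fix $\varepsilon>0$ and take $L$ from Lemma 2. Applying (5) to each projection, then the Cauchy–Schwarz inequality, and then (2) and (3), we get

$$\begin{aligned}
s_{n+1}&\le\|y_n^0-x^*\|^2-\sum_{i=1}^m\|y_n^i-y_n^{i-1}\|^2\\
&\le s_n-2\gamma_n\langle Fx_n,x_n-x^*\rangle+M^2\gamma_n^2-d_n^2/m\\
&\le(1-2\eta\gamma_n)s_n+2\varepsilon\gamma_n+(1+6L)M^2\gamma_n^2+2LM\gamma_nd_n-d_n^2/m.
\end{aligned}$$

The last two terms sum to at most $mL^2M^2\gamma_n^2$. So (9) holds with $K^2=(1+6L+mL^2)M^2$, and $s_n\to0$ follows from (9) exactly as in Theorem 4. ∎
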